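\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb E}
\newcommand{\cK}{\mathcal K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ges}{\widehat\Theta_{\mathrm{gES}}}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\title{Graphical Exponential Screening Without Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graphical Exponential Screening estimates a precision matrix by averaging over graphs. In practice the average is replaced by the output of a Metropolis--Hastings chain that changes one edge at a time. We show that, with suitably tuned weights and $n\gtrsim\log p$ observations, this chain solves the estimation problem whether or not it has mixed. For every covariance matrix with bounded variances, its average over $np^2$ steps satisfies a Kullback--Leibler sparsity oracle inequality with leading constant one, against all precision matrices of bounded spectral norm. If the truth is such a matrix and has $s$ edges, $O(p^2\log(np))$ steps from any initial graph give the rate $(p+s\log p)/n$. No minimum signal strength, incoherence or decomposability is required. In contrast, it is NP-hard to sample from the weights, or to compute the exact aggregate to a small fraction of the statistical error, even for models of degree four close to the identity. These results hold both for likelihood weights and for a spike-and-slab posterior. For likelihood weights, under a standard regularity condition and with $n$ polynomial in $p$, we also show that the worst-case mixing time is $p^{\Theta(1+w)}$, where $w$ is the number of weak edges.
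\end{abstract}

\section{Introduction}

A Gaussian graphical model describes the conditional independences among $p$ variables through the zeros of the precision matrix. Let $x_1,\ldots,x_n$ be independent draws from $\mathcal N_p(0,\Sigma)$, and write $\Theta=\Sigma^{-1}$ and $S=n^{-1}\sum_ix_ix_i^T$. Up to an additive constant, a candidate precision matrix $\Omega$ has log-likelihood $-(n/2)L(\Omega)$, where
\begin{align}
L(\Omega)=\tr(S\Omega)-\log\det\Omega .
\end{align}

When the graph is unknown, one may penalize the likelihood \cite{Rothman,Ravikumar} or average over graphs. Averaging is the basis of Bayesian structure learning \cite{MW,Vogels}. Its frequentist counterpart is the \emph{graphical Exponential Screening} (gES) estimator of Liu \cite{Liu}, which adapts exponential weighting from regression \cite{LB,RT}. Assuming that $\Sigma$ is sparse and that the fitted matrices have trace $O_P(p)$, Liu bounds the excess Kullback--Leibler loss of gES by a remainder that is at best of order $p\sqrt{\log p/n}$.

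That bound concerns a sum over as many as $2^{p(p-1)/2}$ graphs. What is actually computed is an average along a Markov chain that adds or deletes one edge at a time. The experiments in \cite{Liu,RT} suggest that short runs work well, but the only link given there between the chain and the exact aggregate is the ergodic theorem. This leaves open what can be guaranteed after polynomially many steps.

The usual approach to this question is to bound the mixing time. Yang, Wainwright and Jordan \cite{YWJ} prove rapid mixing for variable selection in linear regression, and Pollard and Yang \cite{PY} adapt their method to exponential weights. Zhou and Chang \cite{ZC} treat equivalence classes of directed acyclic graphs. These results use signal strength conditions under which the weights concentrate on one model, and \cite{YWJ,ZC} give examples of slow mixing when their conditions are relaxed. Kumar et al.\ \cite{Kumar} sample regression posteriors without such a condition, for nearly orthogonal designs and signals drawn from the prior. We know of no polynomial guarantee for the single-edge chain on general undirected graphs. Moreover, concentration on one model excludes the situation for which averaging was designed.

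In this paper we analyze the risk of the chain directly. We prove that its output satisfies a sharp sparsity oracle inequality after polynomially many steps. We also prove that no mixing argument could give this result. The mixing time can be exponential in the number of weak edges and, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm can reproduce the exact aggregate.

The use of entropy dissipation to study a chain that has not mixed follows the work on locally stationary distributions of K.~Liu et al.\ \cite{LMRRW}; see also \cite{BCESZ}. The statistical accuracy of local optima is a theme of the literature on forward--backward selection \cite{Zhang,JJR} and nonconvex penalties \cite{LW,EvdG}. That approximations to exponential weights can retain their risk bounds is known from variational inference \cite{ARC}. The new step here is an inequality, valid on every graph, that bounds the excess loss by the improvements available through single-edge moves. It covers dense and badly misspecified graphs, whose fits need not be well conditioned.

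Section~\ref{method} defines the estimator and the chain. Section~\ref{theory} states the results, and Section~\ref{conclude} discusses their limits. All proofs are in the Appendix.

\section{Graphical Exponential Screening Estimator}\label{method}

\subsection{Notations and preliminaries}

For symmetric matrices, $\|A\|$, $\|A\|_F$, $\|A\|_\infty$ and $|A|_\infty$ denote the spectral norm, the Frobenius norm, the largest absolute row sum and the largest absolute entry. We write $\ip AB=\tr(AB)$ and use lower-case letters for entries.

Let $p\ge3$ and $N=p(p-1)/2$. A \emph{sparsity pattern} $m$ is a set of pairs $e=\{i,j\}$ with $i\ne j$. We write $m^e=m\triangle\{e\}$, and $\cC_m$ for the set of positive definite matrices whose off-diagonal entries vanish outside $m$. For $\Omega,\Omega'\succ0$ put
\begin{align}
D(\Omega,\Omega')=\tr(\Omega\Omega'^{-1})-\log\det(\Omega\Omega'^{-1})-p .
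\end{align}
As in \cite{Liu}, the loss is the convex function $\KL(\Omega)=D(\Omega,\Theta)$. The relative entropy of two distributions on patterns is denoted by $\cK(\mu|\nu)$. For every function $\psi$ it satisfies
\begin{align}\label{DV}
\E_\mu\psi\le\cK(\mu|\nu)+\log\E_\nu e^\psi .
\end{align}

\subsection{Graphical aggregation method}

There are two tuning constants, $\kappa\ge4$ and $a>0$. Set
\begin{align}
\beta=n/2,\qquad \ell=a\log p,\qquad \lambda=\sqrt{\ell/\beta}.
\end{align}
If $p>n$, the likelihood is unbounded on some graphs. We therefore add a convex penalty that acts only on matrices of norm greater than $\kappa$. Let $h$ be the Huber function, equal to $x^2/2$ for $|x|\le1$ and to $|x|-1/2$ otherwise. Define
\begin{align}
H(A)=\sum_{i,j}h(a_{ij}),\qquad P(\Omega)=\min_{M=M^T,\ \|M\|\le\kappa}H(\Omega-M),\qquad F=L+P .
\end{align}

\begin{definition}
To each pattern $m$ attach a distribution $\rho_m$ on $\cC_m$ and an energy $U(m)$, in one of two ways.
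\begin{itemize}
\item[(P)] $\rho_m$ is the point mass at the minimizer of $F$ on $\cC_m$, and $U(m)=\ell|m|+\beta\min_{\cC_m}F$.
\item[(B)] $\rho_m$ has density $e^{-\beta F}/I_m$ with respect to Lebesgue measure on the $p+|m|$ free entries, and $U(m)=\ell|m|-\log(\beta^{(p+|m|)/2}I_m)$.
\end{itemize}
The individual estimator $\widehat\Theta_m$ is the mean of $\rho_m$. The weights and the aggregate are
\begin{align}
\nu(m)=\frac{e^{-U(m)}}{\sum_{m'}e^{-U(m')}},\qquad \ges=\sum_m\nu(m)\widehat\Theta_m .
\end{align}
\end{definition}

In version (P), $\widehat\Theta_m$ is the maximum likelihood estimator on the graph $m$ whenever that estimator exists and has norm at most $\kappa$. The energy is then a criterion of extended BIC type \cite{FD}. In version (B), $\nu$ and $\ges$ are the posterior distribution of the graph and the posterior mean, under the spike-and-slab prior with density proportional to $(\beta^{1/2}p^{-a})^{|m|}e^{-\beta P}$ on $\cC_m$.

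These weights differ from those of \cite{Liu} in three respects. They use the whole sample without splitting or thresholding, they include $P$, and the charge per edge is an adjustable multiple of $\log p$.

\subsection{Approximation algorithm}

We use the chain of \cite{Liu,RT} on all $2^N$ patterns, with no pre-screening, size restriction or swap moves.

\begin{algorithm}\label{alg}
Start from $m_0$. Given $m_t$, choose a pair $e$ uniformly. Put $m_{t+1}=m_t^e$ with probability $\min\{1,\nu(m_t^e)/\nu(m_t)\}$, and $m_{t+1}=m_t$ otherwise. Return
\begin{align}
\overline\Theta=\frac1T\sum_{t=T_0+1}^{T_0+T}\widehat\Theta_{m_t}.
\end{align}
\end{algorithm}

Running time is counted in steps. A step requires one convex minimization in version (P), and integration of a log-concave density in version (B). We write $\mu_t$ for the law of $m_t$ given the data, and $\cK_t=\cK(\mu_t|\nu)$. The mixing time $\tmix$ is the first $t$ at which $\mu_t$ is within total variation distance $1/4$ of $\nu$ for every $m_0$.

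\section{Theoretical Properties}\label{theory}

Throughout, we assume
\begin{align}\label{standing}
\max_i\sigma_{ii}\le\kappa,\qquad a\ge a_0(\kappa),\qquad n\ge n_0(\kappa,a)\log p,
\end{align}
with $a_0$ and $n_0$ sufficiently large. The first condition only fixes the scale of the variables. By Bernstein's inequality and a union bound, there is an absolute constant $A_0$ such that
\begin{align}
\cE=\{|S-\Sigma|_\infty\le\tau\},\qquad \tau=A_0\kappa\sqrt{\log p/n},
\end{align}
has probability at least $1-p^{-2}$. In this section, $\E$ denotes expectation over the chain given the data, and $c,C>0$ depend only on $\kappa$ and $a$. Results apply to both versions unless we say otherwise. Put
\begin{align}
r(\Omega)=\sum_{i<j}\min\{\lambda^2,\lambda|\omega_{ij}|\},\qquad
\zeta=\frac pn+\sum_i(s_{ii}-\sigma_{ii})^2 .
\end{align}
The mean of $\zeta$ over the data is at most $(1+2\kappa^2)p/n$.

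We measure how far a pattern is from local optimality by
\begin{align}
V(m)=\sum_e\bigl(U(m)-U(m^e)-\ell/2\bigr)_+ .
\end{align}
Our first result says that a pattern with large excess loss has large $V$, and that the chain loses relative entropy whenever it visits such patterns.

\begin{proposition}\label{prop}
On $\cE$, for every pattern $m$ and every $\Omega\succ0$ with $\|\Omega\|\le\kappa$,
\begin{align}\label{local}
\KL(\widehat\Theta_m)\le\KL(\Omega)+C\{r(\Omega)+\zeta+V(m)/n\}.
\end{align}
Moreover, for every initial distribution and every $t$,
\begin{align}\label{diss}
\E V(m_t)\le2N(\cK_t-\cK_{t+1})+Ne^{-\ell/2}.
\end{align}
\end{proposition}

The initial relative entropy is polynomial in $n$ and $p$. This leads to the main theorem.

\begin{theorem}\label{main}
Start Algorithm~\ref{alg} at the empty graph. On $\cE$, for all $T_0\ge0$ and $T\ge1$,
\begin{align}
\E\KL(\overline\Theta)\le\inf_{\Omega\succ0,\ \|\Omega\|\le\kappa}\bigl\{\KL(\Omega)+Cr(\Omega)\bigr\}+C\zeta+\frac{Cp^3}{T}.
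\end{align}
\end{theorem}

Neither $\Sigma$ nor $\Theta$ needs to be sparse or well conditioned. For $T\ge np^2$, the excess loss over any comparator with $s$ edges is $O_P((p+s\log p)/n)$. When $s=O(p)$ this is $p\log p/n$, in place of the remainder $p\sqrt{\log p/n}$ in \cite{Liu}. Approximate sparsity is covered as well, because $r(\Omega)\le\lambda^{2-q}\sum_{i<j}|\omega_{ij}|^q$ for $0<q\le1$. Letting $T\to\infty$ gives the same inequality for $\ges$.

If the truth is sparse, it suffices to propose each pair a logarithmic number of times.

\begin{theorem}\label{fast}
Suppose that $\|\Theta\|\le\kappa$ and that $\Theta$ has $s$ edges. On $\cE$, for every $m_0$ and every $t\ge Cp^2\log(np)$,
\begin{align}
\E\KL(\widehat\Theta_{m_t})\le C\Bigl(\zeta+\frac{s\log p}n\Bigr),\qquad \cK_t\le C(n\zeta+s\log p).
\end{align}
\end{theorem}

On graphs of bounded degree, the first bound is the minimax rate $p\log p/n$; see \cite{CLZ} for the corresponding Frobenius rate. The second bound is far from implying mixing. To describe when the chain does mix, we use regularity conditions of the kind in \cite{Ravikumar}, without the irrepresentability condition imposed there.

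\begin{assumption}\label{asm}
The true graph is not complete, $\|\Theta\|\le\kappa/2$ and $\|\Sigma\|_\infty\le\kappa$. The support $\mathcal S$ of $\Theta$ has at most $d$ entries per row, and $|\Delta|_\infty\le\kappa|(\Sigma\Delta\Sigma)_{\mathcal S}|_\infty$ for all symmetric $\Delta$ supported on $\mathcal S$.
\end{assumption}

Call a true edge \emph{weak} if $|\theta_{ij}|<(C_1+1)\lambda$, where $C_1=C_1(\kappa)$ is the constant in Lemma~\ref{land}.

\begin{theorem}\label{mix}
(a) Suppose that Assumption~\ref{asm} holds, that $n\ge Cd^2\log p$, and that there are $w$ weak edges. On $\cE$, version (P) satisfies
\begin{align}
\tmix\le Cp^{2+Cw}\log(np).
\end{align}
(b) For every multiple $w$ of four with $C\le w\le p/2$, there is a model with $w$ weak edges that satisfies Assumption~\ref{asm} with $d=5$, and for which version (P) has $\tmix\ge p^{cw}/4$ on $\cE$. If $w=p/2$, this also holds for version (B).
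\end{theorem}

Thus the chain mixes in $O(p^2\log(np))$ steps when there are no weak edges, and each weak edge can cost a further power of $p$. Theorem~\ref{fast} applies to the models in part (b), so the chain estimates them at the optimal rate long before it mixes.

The obstruction is not specific to this chain. Let $\mathcal T_p$ be the set of precision matrices of maximum degree at most four with $\|\Theta-I\|_\infty\le1/10$.

\begin{theorem}\label{hard}
Let $n=n(p)$ be polynomially bounded, computable in time polynomial in $p$, and satisfy \eqref{standing}. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm achieves either of the following with probability at least $3/4$, for all large $p$ and all $\Theta\in\mathcal T_p$:
\begin{itemize}
\item[(a)] it outputs a pattern whose law $\mu$ given the data satisfies $\cK(\mu|\nu)\le cp\log p$;
\item[(b)] it outputs a matrix $\widetilde\Theta$ with $\|\widetilde\Theta-\ges\|_F^2\le cp\log p/n$.
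\end{itemize}
\end{theorem}

On $\mathcal T_p$, Theorem~\ref{fast} gives $\cK_t\le Cp\log p$ after $O(p^2\log p)$ steps. Up to a constant factor, this is therefore the best worst-case approximation of the weights available in polynomial time, and it is enough for rate-optimal estimation.

\section{Conclusion}\label{conclude}

Averaging over graphs poses two computational problems. Reproducing the average is intractable even for correctly specified, nearly independent data. Matching its oracle inequality takes polynomially many steps of the single-edge chain.

Our guarantees require a bound $\kappa$ on the norm of the comparator and an edge charge that is large in terms of $\kappa$. We have not optimized the constants, and the results do not cover the fixed tuning and hold-out weights of \cite{Liu}. Whether the upper bound on the mixing time extends to version (B) remains open.

\appendix
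\section{Appendix}

We work on $\cE$. From here on, $c$ and $C$ depend only on $\kappa$, except when $\ell$ is replaced by $a\log p$ at the end of a proof. Since $\tau/\lambda=A_0\kappa/\sqrt{2a}$, a large $a_0$ makes $1/\ell$, $\tau/\lambda$ and $Ne^{-\ell/6}$ smaller than any prescribed constant. A large $n_0$ then does the same for $\lambda$. In particular $\lambda\le1$, $\beta\ge\ell\ge3$ and $s_{ii}\le\kappa+1$.

We put $\iota=0$ in version (P) and $\iota=1$ in version (B). The symbol $\E_m$ denotes expectation over $\Omega\sim\rho_m$. We write $g=\nabla F(\Omega)$ and $\bar g=\E_mg$. Given a reference matrix $\Omega^\circ$, we write $\Delta=\Omega-\Omega^\circ$.

\subsection{Auxiliary lemmas.}

The Huber function satisfies
\begin{align}
|xy|&\le\delta h(x)+y^2/(2\delta)\quad\text{if }|y|\le\delta,\label{young}\\
h(x+y)&\le2h(x)+2h(y),\qquad h(x)\ge x^2/(2\kappa)\quad\text{if }|x|\le\kappa.\label{hub}
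\end{align}
The function $P$ is the infimal convolution of $H$ with the indicator of a compact convex set. Hence it is convex and has a $1$-Lipschitz gradient. That gradient is $h'(\Omega-M)$, taken entrywise at a minimizer $M$, so its entries lie in $[-1,1]$.

Since $h(x)\ge x-1/2$, we have $P(\Omega)\ge\tr\Omega-(\kappa+1)p$. As $S\succeq0$, it follows that $F\ge P/2-Cp$ on the positive definite cone. Also $H(\Omega)\le2P(\Omega)+\kappa^2p$ by \eqref{hub}. Therefore
\begin{align}\label{coer}
F(\Omega)\ge H(\Omega)/4-Cp .
\end{align}
Since $F$ is strictly convex and diverges at the boundary of the cone, both versions of $\rho_m$ are well defined.

\begin{lemma}\label{curv}
There is $c_0=c_0(\kappa)\in(0,1]$ such that, for all $\Omega,\Omega^\circ\succ0$ with $\|\Omega^\circ\|\le\kappa$,
\[
\min\{D(\Omega,\Omega^\circ),D(\Omega^\circ,\Omega)\}+P(\Omega)\ge c_0H(\Delta).
\]
\end{lemma}

\begin{proof}
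Let $D_0$ be the smaller divergence, and let $y_1,\ldots,y_p$ be the eigenvalues of $(\Omega^\circ)^{-1/2}\Delta(\Omega^\circ)^{-1/2}$. Then $D_0\ge c\sum_k\min(y_k^2,1)$. Splitting the spectrum at $|y_k|=1$ gives $\Delta=A+B$ with $\|A\|_F^2+\operatorname{rank}B\le CD_0$.

Let $M$ attain $P(\Omega)$. Put $W=\Omega-M$ and $Y=\Delta-W=M-\Omega^\circ$, so that $\|Y\|\le2\kappa$. Let $Q$ be the orthogonal projection onto $\ker B$, and put $Y'=QYQ$. By \eqref{young} with $\delta=2\kappa$,
\[
\|Y'\|_F^2=\ip{Y'}{A-W}\le\tfrac14\|Y'\|_F^2+\|A\|_F^2+2\kappa P(\Omega)+\tfrac1{4\kappa}\|Y'\|_F^2 .
\]
Thus $\|Y\|_F^2\le\|Y'\|_F^2+8\kappa^2\operatorname{rank}B\le C(D_0+P(\Omega))$. Finally, $H(\Delta)\le\|Y\|_F^2+2P(\Omega)$ by \eqref{hub}.
\end{proof}

\begin{lemma}\label{moves}
For every pattern $m$ and every symmetric $\Omega^\circ$:
\begin{itemize}
\item[(i)] $\E_m\ip g\Delta=\iota(p+|m|)/\beta-2\sum_{e\notin m}\bar g_e\omega_e^\circ$;
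\item[(ii)] $U(m)-U(m^e)\ge c\beta\bar g_e^2-\ell-C$ for $e\notin m$;
\item[(iii)] $U(m)-U(m^e)\ge\ell-C\beta\E_mh(\omega_e)-C$ for $e\in m$;
\item[(iv)] $-C\iota(p+|m|)-\frac{c_0\beta}8\E_mH(\Delta)\le U(m)-\beta\E_mF-\ell|m|\le C\iota(p+|m|)$;
\item[(v)] $U(m)\le\beta F(\Omega^\circ)+\ell|m|+C\iota(p+|m|)$ if $\Omega^\circ\in\cC_m$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (v) follows from (i), (iv) and the convexity of $F$.

Fix $e=\{i,j\}$. Let $u$ have $u_i=1$, $u_j=\pm1$ and zeros elsewhere. Put $\chi_i=(\Omega^{-1})_{ii}$ and $q=u^T\Omega^{-1}u\le2(\chi_i+\chi_j)$. For $y\ge0$, adding $yuu^T$ to $\Omega$ preserves positive definiteness and multiplies the determinant by $1+yq$. We have $yq-\log(1+yq)\le\min(y^2q^2/2,yq)$, and $\nabla P$ is Lipschitz with bounded entries. Hence
\begin{align}\label{move}
F(\Omega+yuu^T)\le F(\Omega)+yu^Tgu+C(1+\chi_i^2+\chi_j^2)h(y).
\end{align}

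\emph{Version (P).} The gradient $g=S-\Omega^{-1}+\nabla P$ vanishes on the diagonal and on $m$. This gives (i), and also $\chi_i\le\kappa+2$. Part (iv) is immediate. For (ii), choose the sign so that $u^Tgu=-2|g_e|$, use $h(y)\le y^2/2$ in \eqref{move}, and optimize over $y$. For (iii), take $y=|\omega_e|$ and choose the sign that cancels $\omega_e$. In this case $u^Tgu=0$.

\emph{Version (B).} The density decays exponentially at infinity and vanishes like $(\det\Omega)^\beta$ at the boundary, with $\beta\ge3$. We may therefore integrate by parts in any free coordinate $k$:
\[
\beta\E_m[\varphi\,\partial_kF]=\E_m[\partial_k\varphi],
\]
for Lipschitz $\varphi$ and for $\varphi=\partial_kF$. Here $\partial_kF$ equals $g_{ii}$ or $2g_e$. This proves (i). It also gives $\bar g_{ii}=0$ and, for $e\in m$, $\E_m[|\omega_e|g_{ii}]=0$ and $\E_m[2\omega_eg_e]=1/\beta$.

Condition on all entries except $\omega_{ii}$. The Schur complement $y=1/\chi_i$ then has density proportional to $y^\beta e^{-\beta\phi(y)}$ on $(0,\infty)$, where $\phi'\le\kappa+2$. By monotonicity of the likelihood ratio, it stochastically dominates a gamma variable with shape $\beta+1$ and rate $\beta(\kappa+2)$. Thus the conditional mean of $\chi_i^2$ is at most $2(\kappa+2)^2$.

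For (ii), choose the sign so that $u^T\bar gu=-2|\bar g_e|$. The map $(\Omega,y)\mapsto\Omega+yuu^T$ is a volume-preserving injection of $\cC_m\times(0,\infty)$ into $\cC_{m^e}$. By Jensen's inequality and \eqref{move},
\[
I_{m^e}/I_m\ge\int_0^\infty e^{\beta(2y|\bar g_e|-Cy^2)}dy\ge c\beta^{-1/2}e^{c\beta\bar g_e^2}.
\]

For (iii), let $\Omega'=\Omega+|\omega_e|uu^T$, with the sign that cancels $\omega_e$. The map $\Omega\mapsto(\Omega',\omega_e)$ is a volume-preserving injection of $\cC_m$ into $\cC_{m^e}\times\mathbb R$. The linear term in \eqref{move} has mean $-1/\beta\le0$. Using the conditional bound on $\chi_i^2$ and $\chi_j^2$, we obtain
\[
I_{m^e}\int_{\mathbb R}e^{-\beta h(y)}dy\ge I_m\,e^{-\beta\E_m[F(\Omega')-F(\Omega)+h(\omega_e)]}\ge I_m\,e^{-C\beta\E_mh(\omega_e)}.
\]
The integral on the left is at most $C\beta^{-1/2}$, which proves (iii).

For (iv), put $d_m=p+|m|$ and let $\mathrm{Ent}$ be the differential entropy of $\rho_m$. The middle expression in (iv) equals $-\mathrm{Ent}-(d_m/2)\log\beta$. Compare $\rho_m$ with the product density proportional to $\exp\{-(c_0\beta/8)\sum_kh(\Delta_k)\}$, where $k$ runs over the free entries. This gives
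\[
\mathrm{Ent}\le\tfrac{c_0\beta}8\E_mH(\Delta)+d_m\log(C\beta^{-1/2}).
\]
For the entry $k=(i,j)$ we have $\partial_k^2F\le4\chi_i\chi_j+2$ almost everywhere. The Fisher information of $\rho_m$ therefore satisfies
\[
\mathcal I=\beta^2\sum_k\E_m(\partial_kF)^2=\beta\sum_k\E_m\partial_k^2F\le C\beta d_m .
\]
Stam's inequality $\mathrm{Ent}\ge(d_m/2)\log(2\pi e\,d_m/\mathcal I)$, see \cite{DCT}, completes the proof.
\end{proof}

Put $v_e=(U(m)-U(m^e)-\ell/2)_+/\beta$, so that $V(m)=\beta\sum_ev_e$. Since $\ell$ is large, parts (ii) and (iii) give
\begin{align}\label{adddel}
|\bar g_e|\le C(\lambda+\sqrt{v_e})\quad(e\notin m),\qquad
\lambda^2\le C\{v_e+\E_mh(\omega_e)\}\quad(e\in m).
\end{align}

\begin{lemma}\label{land}
There are $\eta>0$ and $C_1\ge1$, depending only on $\kappa$, with the following property. Let $\Omega^\circ$ and $Z$ be symmetric, with $\|\Omega^\circ\|\le\kappa$ and $|Z|_\infty\le\eta\lambda$. Call $e$ \emph{clean} if $\iota=0$, $z_e=0$ and $|\omega_e^\circ|\ge C_1\lambda$. Let $r^\circ$ be the sum of $r_e=\min\{\lambda^2,\lambda|\omega^\circ_e|\}$ over the pairs that are not clean. Then, for every $m$,
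\[
\E_m\ip g\Delta+\E_m|\ip Z\Delta|\le\frac{c_0}2\E_mH(\Delta)+C\Bigl\{r^\circ+\sum_iz_{ii}^2+\frac{\iota p+V(m)}\beta\Bigr\}.
\]
We may also require $\eta\le c_0/4$ and $C_1^2\ge8\kappa/c_0$.
\end{lemma}

\begin{proof}
We use Lemma~\ref{moves}(i) and bound the left side entry by entry. Each pair $e$ occurs twice in $H$.

By \eqref{young}, a diagonal entry contributes at most $(c_0/2)\E_mh(\Delta_{ii})+z_{ii}^2/c_0+\iota/\beta$.

If $e\notin m$, then $\Delta_e=-\omega_e^\circ$. By \eqref{adddel} and \eqref{hub}, its contribution is at most
\[
2(|\bar g_e|+|z_e|)|\omega_e^\circ|\le C\lambda|\omega_e^\circ|+\tfrac{c_0}2h(\Delta_e)+Cv_e .
\]
For $C_1$ large, the first term on the right is at most $(c_0/2)h(\Delta_e)$ when $|\omega^\circ_e|\ge C_1\lambda$. Otherwise $e$ is not clean, and that term is at most $CC_1r_e$.

If $e\in m$ is clean, it contributes nothing. If $e\in m$ is not clean, then for $\eta\le c_0/4$ and $\ell\ge\eta^{-2}$ it contributes at most
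\[
2|z_e|\E_m|\Delta_e|+1/\beta\le\tfrac{c_0}2\E_mh(\Delta_e)+5\eta^2\lambda^2/c_0 .
\]
Now $\lambda^2\le C\{v_e+\E_mh(\Delta_e)+r_e\}$. This is trivial if $|\omega_e^\circ|\ge\lambda$, and follows from \eqref{adddel} and \eqref{hub} otherwise. For $\eta$ small, the contribution of $e$ is thus at most $c_0\E_mh(\Delta_e)+C(v_e+r_e)$. Summing the three kinds of contribution proves the lemma.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}.}

\begin{proof}
Denote the comparator by $\Omega^\circ$. Since $P$ is convex and $P(\Omega^\circ)=0$, expanding at any $\Omega\succ0$ gives
\[
L(\Omega)+P(\Omega)+D(\Omega^\circ,\Omega)\le L(\Omega^\circ)+\ip g\Delta .
\]
With $Z=S-\Sigma$, Lemma~\ref{curv} yields
\[
\KL(\Omega)-\KL(\Omega^\circ)=L(\Omega)-L(\Omega^\circ)-\ip Z\Delta\le\ip g\Delta+|\ip Z\Delta|-c_0H(\Delta).
\]
Take $\E_m$, and apply Lemma~\ref{land} and the convexity of $\KL$. This proves \eqref{local}.

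Let $Q_e$ be the transition kernel given that $e$ is proposed. By convexity,
\begin{align}\label{avg}
N(\cK_t-\cK_{t+1})\ge\sum_e\{\cK_t-\cK(\mu_tQ_e|\nu)\}.
\end{align}
Fix $e$ and partition the patterns into blocks $\{m,m^e\}$. The kernel $Q_e$ preserves $\nu$ and each block. By the chain rule, the summand in \eqref{avg} is the $\mu_t$-average over blocks of
\[
\cK(\mu'|\nu')-\cK(\mu'Q_e|\nu')\ge0,
\]
where $\mu'$ and $\nu'$ are the conditional laws of $\mu_t$ and $\nu$ on the block.

Consider a block with $y=U(m)-U(m^e)>\ell/2$. On it, $Q_e$ is a mixture of the swap, with weight $e^{-y}\le1/2$, and the constant map to $m^e$. Joint convexity gives $\cK(\mu'Q_e|\nu')\le\cK(\mu'|\nu')/2$. Since $\nu'(m)\le e^{-y}$, inequality \eqref{DV} with $\psi=(y-\ell/2)\mathbf 1_{\{m\}}$ gives
\[
\mu'(m)(y-\ell/2)\le\cK(\mu'|\nu')+e^{-\ell/2}\le2\{\cK(\mu'|\nu')-\cK(\mu'Q_e|\nu')\}+e^{-\ell/2}.
\]
Blocks whose energy gap is at most $\ell/2$ contribute nothing to $V$. Averaging over blocks and summing over $e$ proves \eqref{diss}.
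\end{proof}

\subsection{Proof of Theorem~\ref{main}.}

\begin{proof}
Lemma~\ref{moves}(iv) with $\Omega^\circ=0$, together with \eqref{coer}, gives $U(m)\ge\ell|m|/2-C\beta p$. Hence
\[
\sum_me^{-U(m)}\le e^{C\beta p}(1+e^{-\ell/2})^N .
\]
Lemma~\ref{moves}(v) with $\Omega^\circ=I$ gives $U(m)\le C\beta p+2\ell|m|$. Therefore
\begin{align}\label{K0}
\cK_0=-\log\nu(m_0)\le C\beta p+2\ell|m_0| .
\end{align}
The sequence $\cK_t$ is nonnegative and nonincreasing. For $m_0=\emptyset$, summing \eqref{diss} gives
\[
\frac1T\sum_{t=T_0+1}^{T_0+T}\E V(m_t)\le\frac{CN\beta p}T+1 .
\]
The theorem follows from \eqref{local} and the convexity of $\KL$.
\end{proof}

\subsection{Proof of Theorem~\ref{fast}.}

The next two lemmas concern a reference pattern $m^\circ$ and a matrix $\Omega^\circ\in\cC_{m^\circ}$ with $\|\Omega^\circ\|\le\kappa$. Put
\[
Z=S-(\Omega^\circ)^{-1},\qquad U^\circ=\beta F(\Omega^\circ)+\ell|m^\circ|,\qquad
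\xi=\beta\sum_iz_{ii}^2+\beta\sum_{e\in m^\circ}z_e^2+\iota(p+|m^\circ|).
\]
By Lemma~\ref{moves}(v), $U(m^\circ)\le U^\circ+C\xi$. We also have the identity
\begin{align}\label{breg}
F(\Omega)-F(\Omega^\circ)=\ip Z\Delta+D(\Omega,\Omega^\circ)+P(\Omega).
\end{align}

\begin{lemma}\label{lower}
Suppose that $|z_{ij}|\le\eta\lambda$ on the diagonal and on $m\cup m^\circ$. Let $w_m$ be the number of $e\in m^\circ\setminus m$ with $|\omega^\circ_e|<C_1\lambda$. Then
\[
U(m)-U^\circ\ge\frac\ell3|m\triangle m^\circ|+\frac\beta8\E_m[D(\Omega,\Omega^\circ)+c_0H(\Delta)]-C\xi-2\ell w_m .
\]
\end{lemma}

\begin{proof}
For $\Omega\in\cC_m$, the matrix $\Delta$ is supported on the diagonal and on $m\cup m^\circ$. Inequality \eqref{young} with $\delta=c_0/4$ gives
\[
\beta|\ip Z\Delta|\le\frac{c_0\beta}4H(\Delta)+C\xi+\frac\ell2|m\setminus m^\circ| .
\]
By Lemma~\ref{curv}, $D+P\ge D/4+3c_0H(\Delta)/4$. By \eqref{hub} and $C_1^2\ge8\kappa/c_0$,
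\[
c_0\beta H(\Delta)/4\ge2\ell(|m^\circ\setminus m|-w_m).
\]
Substituting these three bounds into \eqref{breg}, we get
\[
\beta F(\Omega)+\ell|m|-U^\circ\ge\frac\ell2|m\triangle m^\circ|+\frac\beta4\{D(\Omega,\Omega^\circ)+c_0H(\Delta)\}-C\xi-2\ell w_m .
\]
Take $\E_m$ and use Lemma~\ref{moves}(iv). The term $C\iota|m|$ there is at most $C\xi+(\ell/6)|m\triangle m^\circ|$.
\end{proof}

\begin{lemma}\label{conv}
Suppose that $|Z|_\infty\le\eta\lambda$. Let $w^\circ$ be the number of pairs in $m^\circ$ that are not clean, and put $B=\xi+\ell w^\circ$. For every $m_0$ and every $t\ge t_1=\lceil CN\log(np)\rceil$,
\[
\cK_t\le CB+\tfrac1{50},\qquad
\E\bigl[\ell|m_t\triangle m^\circ|+\beta D(\widehat\Theta_{m_t},\Omega^\circ)\bigr]\le C(B+1).
\]
\end{lemma}

\begin{proof}
Convexity gives $F(\Omega)-F(\Omega^\circ)\le\ip g\Delta$. With \eqref{breg} and Lemma~\ref{curv}, this implies $c_0H(\Delta)\le\ip g\Delta+|\ip Z\Delta|$. Lemma~\ref{land} then gives, in turn,
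\[
\beta\E_mH(\Delta)\le C(B+V(m)),\qquad \beta\{\E_mF-F(\Omega^\circ)\}\le C(B+V(m)).
\]
For $e\in m\setminus m^\circ$ we have $\omega_e=\Delta_e$, so \eqref{adddel} gives $\ell|m\setminus m^\circ|\le C(B+V(m))$. By Lemma~\ref{moves}(iv), it follows that $U(m)-U^\circ\le C(B+V(m))$.

Lemma~\ref{lower} bounds $\sum_me^{U^\circ-U(m)}$ by $e^{CB}(1+e^{-\ell/3})^N$. Consequently
\[
-\log\nu(m)\le C(B+V(m))+Ne^{-\ell/3}.
\]
Since $\cK_t\le\E[-\log\nu(m_t)]$, inequality \eqref{diss} yields
\[
\cK_t\le CN(\cK_t-\cK_{t+1})+B',\qquad B'=CB+\tfrac1{100}.
\]
Thus $\cK_{t+1}-B'\le(1-1/(CN))(\cK_t-B')$. As $\cK_0\le Cnp^2$ by \eqref{K0}, the first claim follows.

Next, $\nu(m)\le\nu(m)/\nu(m^\circ)\le e^{U^\circ-U(m)+C\xi}$. Let
\[
\psi(m)=\frac\ell6|m\triangle m^\circ|+\frac\beta8D(\widehat\Theta_m,\Omega^\circ).
\]
Lemma~\ref{lower} and Jensen's inequality give $\E_\nu e^\psi\le e^{CB}(1+e^{-\ell/6})^N$. The second claim now follows from \eqref{DV}.
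\end{proof}

\begin{proof}[Proof of the theorem]
Apply Lemma~\ref{conv} with $\Omega^\circ=\Theta$ and with $m^\circ$ the true pattern. Then $Z=S-\Sigma$, $w^\circ\le s$ and $B+1\le C(n\zeta+s\ell)$.
\end{proof}

\subsection{Proof of Theorem~\ref{mix}(a).}

\begin{proof}
Let $m^\circ$ be the true pattern. We first locate the maximum likelihood estimator on $m^\circ$ by the fixed-point argument of \cite{Ravikumar}. The condition on $n$ ensures that $8\kappa^5d\tau\le1$.

Let $W$ be symmetric and supported on $\mathcal S$, with $|W|_\infty\le2\kappa\tau$. Then $\|W\|_\infty\le2\kappa d\tau\le1/(2\kappa)$, and
\[
(\Theta+W)^{-1}=\Sigma-\Sigma W\Sigma+\Psi(W),\qquad \Psi(W)=\sum_{j\ge2}(-\Sigma W)^j\Sigma .
\]
Summing the series gives $|\Psi(W)|_\infty\le2\kappa^3d|W|_\infty^2\le\tau$. By Assumption~\ref{asm}, the linear map $\Gamma:W\mapsto(\Sigma W\Sigma)_{\mathcal S}$ is invertible, and
\[
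W\mapsto\Gamma^{-1}(\Sigma-S+\Psi(W))_{\mathcal S}
\]
maps the ball $|W|_\infty\le2\kappa\tau$ into itself. Take a Brouwer fixed point $W$ and put $\Omega^\circ=\Theta+W$.

Since $\Theta\succeq I/\kappa$, we have $\Omega^\circ\in\cC_{m^\circ}$. Also $\|\Omega^\circ\|\le\kappa$. The matrix $Z=S-(\Omega^\circ)^{-1}$ vanishes on $\mathcal S$, and $|Z|_\infty\le(2+2\kappa^3)\tau\le\eta\lambda$. Hence $\xi=0$ and $U^\circ=U(m^\circ)$. Because $|W|_\infty\le\lambda$, every true edge that is not weak is clean. So Lemma~\ref{conv} applies with $B\le\ell w$. If $w=0$, Pinsker's inequality finishes the proof.

Let $w\ge1$. By Lemma~\ref{conv} and Markov's inequality, from any start we have $|m_{t_1}\triangle m^\circ|\le J=\lceil Cw\rceil$ with probability at least $1/2$. From such a pattern $m$, consider the path that first adds the edges of $m^\circ\setminus m$ and then deletes those of $m\setminus m^\circ$.

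Write $f(m)=\min_{\cC_m}F$, which is nonincreasing in $m$. Each addition is accepted with probability at least $e^{-\ell}$. The product of the acceptance probabilities of the deletions is at least
\[
e^{-\beta\{f(m^\circ)-f(m\cup m^\circ)\}}\ge e^{-\ell|m\setminus m^\circ|},
\]
because Lemma~\ref{lower} gives $U(m\cup m^\circ)\ge U(m^\circ)$. By the same lemma, adding a non-edge to $m^\circ$ raises $U$ by at least $\ell/3$. The chain therefore stays at $m^\circ$ for one step with probability at least $1/(2N)$.

It follows that $\mu_{t_1+J}(m^\circ)\ge\frac12(Ne^\ell)^{-J}$ for every start. Doeblin's coupling gives $\tmix\le C(t_1+J)(Ne^\ell)^J$, which is the stated bound.
\end{proof}

\subsection{Proofs of Theorems~\ref{mix}(b) and~\ref{hard}.}

Fix a small $\varepsilon=\varepsilon(\kappa)\le1/100$. The constants $C$ and $O(\cdot)$ below do not depend on it. Take $a_0$ and $n_0$ so large that $\varepsilon^3\ell\ge1$, $\tau\le\varepsilon^3\lambda$ and $\lambda\le\varepsilon^3$.

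Let $G$ be a simple cubic graph on $k\le p/2$ vertices, with $k=p/2$ in version (B). Let $A$ be its adjacency matrix and $\alpha$ its independence number. Define
\begin{align}
\Theta=\begin{pmatrix}I-\varepsilon A&bI\\ bI&I-\varepsilon A\end{pmatrix}\oplus I_{p-2k},\qquad b=\lambda\sqrt{1-7\varepsilon^2}.
\end{align}
Then $\|\Theta-I\|_\infty\le4\varepsilon$ and $\|\Sigma-I\|_\infty\le5\varepsilon$, so $|\Sigma W\Sigma-W|_\infty\le11\varepsilon|W|_\infty$ for every $W$. Thus $\Theta\in\mathcal T_p$, and Assumption~\ref{asm} holds with $d=5$. The weak edges are exactly the $k$ matching edges $\{i,k+i\}$.

For $R\subseteq\{1,\ldots,k\}$, let $e(R)$ be the number of edges of $G$ inside $R$, and put $q(R)=|R|-2e(R)$. Deleting one endpoint of each such edge leaves an independent set, so $|R|-e(R)\le\alpha$. It follows that $\max_Rq(R)=\alpha$ and
\begin{align}\label{size}
\bigl||R|-\alpha\bigr|\le\alpha-q(R).
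\end{align}

Let $\Theta_R$ be obtained from $\Theta$ by deleting the matching edges indexed by $R$, and let $m_R$ be its pattern. Let $\Omega_R$ be $\Theta_R$ with its last $p-2k$ diagonal entries replaced by $1/s_{ii}$. For an arbitrary pattern $m$, define
\[
R(m)=\{i\le k:\{i,k+i\}\notin m\},\qquad
\psi(m)=\varepsilon^2\ell\{\alpha-q(R(m))\}+\frac{c_0\beta}8\E_mH(\Omega-\Omega_{R(m)}).
\]

\begin{lemma}\label{gadget}
For every maximum independent set $R^*$ of $G$, we have $\E_\nu e^\psi\le\nu(m_{R^*})\,e^{C\varepsilon^3\ell k}$.
\end{lemma}

\begin{proof}
Put $\Sigma_0=(I-\varepsilon A)^{-1}$. Since $G$ is simple and cubic, the entrywise square of $\Sigma_0$ satisfies
\[
\Sigma_0\circ\Sigma_0=(1+6\varepsilon^2)I+\varepsilon^2A+O(\varepsilon^3)
\]
in $\|\cdot\|_\infty$. Both $\Sigma$ and $\Theta_R^{-1}$ are within $O(\lambda)$ of $\Sigma_0\oplus\Sigma_0\oplus I$ in spectral norm. Let $x$ be the indicator vector of $R$. The matrix $\Theta_R-\Theta$ has rank at most $2k$ and norm at most $b$, so a second-order expansion gives
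\[
L(\Omega_R)-L(\Omega_\emptyset)=\ip{S-\Sigma}{\Theta_R-\Theta}+D(\Theta_R,\Theta)
=b^2x^T(\Sigma_0\circ\Sigma_0)x+O(\tau\lambda k+\lambda^3k).
\]
Write $U_R^\circ=\beta F(\Omega_R)+\ell|m_R|$. Using $P(\Omega_R)=0$, $\beta b^2=\ell(1-7\varepsilon^2)$ and $x^TAx=2e(R)$, we obtain
\begin{align}\label{energy}
U^\circ_R=U^\circ_\emptyset-\varepsilon^2\ell q(R)+O(\varepsilon^3\ell k).
\end{align}

We now apply Lemma~\ref{lower} to an arbitrary $m$, with $R=R(m)$, $m^\circ=m_R$ and $\Omega^\circ=\Omega_R$. The last $p-2k$ diagonal entries of $Z$ vanish. Elsewhere,
\[
Z=S-\Sigma+\Sigma(\Theta_R-\Theta)\Theta_R^{-1}.
\]
Up to entrywise errors $O(\tau+\lambda^2)=O(\varepsilon^3\lambda)$, the only nonzero blocks of $Z$ are those joining the two copies of $G$, and they equal $-b\Sigma_0\operatorname{diag}(x)\Sigma_0$. The off-diagonal entries of this block are $O(\varepsilon\lambda)$. Its diagonal entries with $i\notin R$ are $O(\varepsilon^2\lambda)$. Its diagonal entries with $i\in R$ correspond to pairs outside $m\cup m_R$.

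The hypothesis of Lemma~\ref{lower} therefore holds for small $\varepsilon$, and
\[
\xi\le C\varepsilon^4\ell k+\iota(p+4k)\le C\varepsilon^3\ell k .
\]
Every edge of $m_R\setminus m$ has magnitude $\varepsilon\ge C_1\lambda$, so $w_m=0$. Combining the lemma with \eqref{energy} and with $U(m_{R^*})\le U^\circ_{R^*}+C\varepsilon^3\ell k$, we get
\[
U(m)-U(m_{R^*})\ge\psi(m)+\frac\ell3|m\triangle m_{R(m)}|-C\varepsilon^3\ell k .
\]
Finally, $\sum_me^{-\ell|m\triangle m_{R(m)}|/3}\le2^k(1+e^{-\ell/3})^N\le e^{2\varepsilon^3\ell k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{mix}(b)]
Take $k=w$. For every large even number of vertices there is a simple cubic graph whose nontrivial eigenvalues have modulus at most $2.9$ \cite{Friedman}. Let $G$ be the bipartite double cover of such a graph on $k/2$ vertices. Its two sides $R_1$ and $R_2$ are maximum independent sets. Its second eigenvalue is at most $2.9$, so every set of $k/2$ vertices has at least $k/40$ boundary edges.

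Suppose that $|R\cap R_1|=|R\cap R_2|$. Then $|R\triangle R_1|=k/2$, and the boundary of $R\triangle R_1$ consists of the edges that $R$ does not cut. Hence $3k/2-3|R|+2e(R)\ge k/40$, which gives $q(R)\le\alpha-k/120$.

Partition the patterns into $\mathcal M_+$, $\mathcal M_0$ and $\mathcal M_-$ by the sign of $|R(m)\cap R_1|-|R(m)\cap R_2|$. For small $\varepsilon$, Lemma~\ref{gadget} with $R^*=R_1$ and with $R^*=R_2$ gives
\[
\nu(\mathcal M_0)\le e^{-\varepsilon^2\ell k/240}\min\{\nu(\mathcal M_+),\nu(\mathcal M_-)\}.
\]
One of $\mathcal M_\pm$ has mass at most $1/2$, and the chain can leave it only through $\mathcal M_0$. Its bottleneck ratio $\Phi$, the stationary flow out of the set divided by its mass, is therefore at most $e^{-\varepsilon^2\ell k/240}$. The standard bound $\tmix\ge1/(4\Phi)$ \cite[Chapter 7]{LP} proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{hard}]
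There is a constant factor greater than one within which the independence number of a cubic graph is NP-hard to approximate \cite{AK,CC}. Since $\alpha\ge k/4$, there is an absolute $\gamma>0$ such that estimating $\alpha$ to within $\gamma k$ is NP-hard.

Given $G$, take $p=2k$ and generate $n(p)$ observations from the model above, to polynomially many digits. Rounding does not affect our estimates, which use only $S\succeq0$ and the event $\cE$.

If $\cK(\mu|\nu)\le\varepsilon^3\ell k$, then \eqref{DV} and Lemma~\ref{gadget} give $\E_\mu\psi\le C\varepsilon^3\ell k$. By \eqref{size},
\begin{align}\label{decode}
\E_\mu\bigl||R(m)|-\alpha\bigr|\le C\varepsilon k,\qquad
\E_\mu\E_mH(\Omega-\Omega_{R(m)})\le C\varepsilon^3\lambda^2k .
\end{align}
For small $\varepsilon$ and large $k$, Markov's inequality shows that an algorithm as in (a) estimates $\alpha$ by $|R(m)|$ to within $\gamma k$, with probability at least $2/3$.

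For (b), take $\mu=\nu$ in \eqref{decode}. The matching entries of $\Omega_R$ sum to $b(k-|R|)$. By \eqref{young}, $|y|\le h(y)/(\varepsilon\lambda)+\varepsilon\lambda/2$ for every $y$. Applying this to the $k$ matching entries of $\Omega-\Omega_{R(m)}$, we find
\[
\Bigl|k-\frac1b\sum_{i=1}^k[\ges]_{i,k+i}-\alpha\Bigr|\le C\varepsilon k .
\]
By the Cauchy--Schwarz inequality, a bound of the same form holds for any $\widetilde\Theta$ with $\|\widetilde\Theta-\ges\|_F^2\le\varepsilon^2\lambda^2k$. An algorithm as in (b) therefore also estimates $\alpha$ to within $\gamma k$, with probability at least $2/3$. In either case $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{proof}

\end{document}
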